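# How Far Can Token Order Steer an Almost Perfect Denoiser? Sharp Thresholds under Independent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** With an exact denoiser, a masked diffusion model has the same output law under every order that picks one position and then samples its token. Such orders can steer only through the denoiser's errors. We determine how far they can steer when the vocabulary is fixed, errors are independent across (state, position) pairs, and the order policy may inspect the denoiser. Let $n$ be the sequence length.

First, suppose that every error-free conditional has largest probability $\theta$, and that faults occur at rate $\delta=n^{-k+o(1)}\gg n^{-k}$ for an integer $k\ge2$. The best order then draws a fraction $1/(1+\theta^{-1}+\dots+\theta^{-(k-1)})+o(1)$ of its tokens from faulty conditionals.

Second, take a positive stationary Markov source with largest conditional probability $\theta$, and identically distributed errors of mean $o(1/n)$. The expected worst-order KL divergence is $n^{1+o(1)}$ times the $L^r$ norm of the error, where $r=\log n/\log(1/\theta)$, provided this norm is at least inverse polynomial. For sparse faults, order invariance has a sharp threshold at $\log(1/\delta)=\log^2n/\log(1/\theta)$.

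Third, take any full-support data law and any inverse-polynomial fault rate $\delta=o(1/n)$, with faults favoring uniformly random tokens. Order alone then realizes, with vanishing total variation error, any prescribed reward tilt whose Doob transform changes each token probability by a relative amount at most $n^{-\varepsilon}$.

## 1 Introduction

Masked diffusion models can fill positions in any order, and the choice affects sample quality [1]. Order has therefore become a control variable. DPRM [2] leaves the host model and its token sampler unchanged and derives an order from the Doob $h$-transform of a terminal reward. Other work uses order to embed watermarks [3] or to diversify samples [4].

Bu et al. [2] point out a gap in this program. When tokens are sampled, the Doob transform also changes the token kernel, so their Gibbs ordering rule need not produce the tilted law. With exact conditionals, no rule can close this gap: every order that chooses one position before sampling it returns the data law [5, 6]. Rules that look at sampled tokens before committing behave differently, because they change the law of the committed token [6, 7]. We do not study those rules.

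At the other extreme, errors that are small on average can be placed on exactly the contexts that a given rule visits [8]. Neither extreme describes a host that is accurate but imperfect and whose errors favor no particular order. This leaves the question:

*how accurate must a denoiser be before order stops mattering, and what can order do until then?*

We answer it for a fixed vocabulary and errors that are independent across (state, position) pairs. The mechanism is a competition between two exponentials. A policy can plan $k$ reveals in about $n^k$ ways, so it can locate a fault of rarity $n^{-k}$. It reaches that fault only if the $k-1$ intervening tokens come out as planned. This has probability $\theta^{k-1}$, where $\theta$ is the host's confidence. Rarity is thus paid for in powers of $\theta$ instead of powers of $n$.

We prove that no policy does essentially better than this plan. The matching bounds give the exact fraction of exploitable tokens at integer exponents (Theorem 3.1). For a class of sources that includes positive Markov chains, they show that order sensitivity is governed by a moment of order $\log n$ of the error (Theorem 3.2). For sparse faults on these sources, the threshold for order invariance is quasi-polynomial (Corollary 3.3).

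We then show that rare faults allow precise control. For an arbitrary full-support data law, an inverse-polynomial rate $\delta=o(1/n)$ of random faults lets order realize any prescribed tilt of per-token strength at most $n^{-\varepsilon}$ (Theorem 3.4 and Corollary 3.5). The host's excess training loss can be any inverse power of $n$, while the tilt can lie at KL divergence of order $n^{1-2\varepsilon}$ from the data. In this regime order alone attains the target of [2]. For a bounded reward, fixed $\beta$ and $\delta=o(n^{-2})$, the Gibbs rule with a uniform proposal stays at the data law (Proposition 3.6).

## 2 Token Order on an Almost Exact Host

### 2.1 Hosts, Policies and Faults

Fix a vocabulary $V$ of size $q\ge2$. Asymptotics are as $n\to\infty$. A *state* $z$ is a partially masked sequence of length $n$, and $z^{i\to v}$ is the result of writing $v$ at the masked position $i$. A *query* is a pair $e=(z,i)$ with $i$ masked. Its *level* is the number of visible tokens in $z$.

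A *host* $K$ assigns a law $K_e$ on $V$ to each query. Its *confidence* at $e$ is $\operatorname{conf}(K_e)=\max_vK_e(v)$. For a full-support law $\mu$ on $V^n$, we write $\mu_e$ for the conditional law of $X_i$ given $z$.

At step $t=1,\dots,n$, an *order policy* $\pi$ picks a masked position $i_t$, and hence a query $e_t$. The token $y_t$ is then drawn from $K_{e_t}$ and committed. The policy may use the history, private randomness, and full knowledge of the host. Its output law is $P^\pi$. We write $E_\pi$ for expectation over decoding, and $\mathbb P,\mathbb E$ for the randomness of the host.

Every policy is a mixture of deterministic policies. Under a deterministic policy the output determines all the queries, so $P^\pi$ and $\mu$ factor along the same path (see also [9]). Therefore

$$
\mathrm{KL}(P^\pi\|\mu)\le E_\pi\sum_{t=1}^n\mathrm{KL}(K_{e_t}\|\mu_{e_t}),\quad\text{with equality for deterministic }\pi. \tag{1}
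$$

The inequality for mixtures follows from convexity. In particular, an exact host gives $P^\pi=\mu$.

**The fault model.** Let $p=(p_e)$ be a reference host, and fix $s\in(0,1)$. The main case is $p_e=\mu_e$, written $p=\mu$. Each query independently receives a label $\omega_e$. The label is $0\notin V$ with probability $1-\delta$, and is uniform on $V$ otherwise. Set

$$
K_e=\begin{cases}p_e,&\omega_e=0,\\ (1-s)p_e+s\mathbf 1_v,&\omega_e=v\in V,\end{cases} \tag{2}
$$

where $\mathbf 1_v$ is the point mass at $v$. A query with $\omega_e\ne0$ is a *fault*.

For $p=\mu$, the mean excess cross-entropy per sequence under random-order training is at most $n\delta\log\frac1{1-s}$. A policy chosen independently of the labels meets a fault with probability at most $n\delta$.

### 2.2 A Lookahead Controller for a Target Law

Suppose that all $p_e(v)>0$, and let $\nu$ be a full-support target law. Choose integers $1\le k\le m$ with $k+m\le n$, and put

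$$
b=sq^{1-k},\qquad \eta=\frac b{8k}.
$$

Call a query $e$ at step $t$ *gentle* if $k\le t\le n-m$ and $|\nu_e(v)-p_e(v)|\le\eta\,p_e(v)$ for every $v$.

**Stage 1: a hidden schedule.** The controller first draws bits $A_1,\dots,A_n$ in sequence. If $k\le t\le n-m$ and $A_u=0$ for all $t-k<u<t$, it sets $A_t=1$ with probability $1/(4k)$. Otherwise it sets $A_t=0$. When $A_t=1$, the steps $t-k+1,\dots,t$ form an *attempt*. Attempts are disjoint.

**Stage 2: an amplified correction.** Only a successful attempt can alter a token, so the correction $\nu_e-p_e$ must be amplified. For each possible history $H_t=(i_1,y_1,\dots,i_{t-1},y_{t-1},i_t)$, define three quantities recursively.

Let $\alpha_t$ be the probability that $A_t=1$ after the schedule law is reweighted by $\prod_{u<t}\ell_u^{A_u}$. If $e_t$ is gentle, put

$$
\kappa_t=p_{e_t}+\frac{\nu_{e_t}-p_{e_t}}{b\,\alpha_t},\qquad \ell_t=1+b\left(\frac{\kappa_t(y_t)}{p_{e_t}(y_t)}-1\right). \tag{3}
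$$

Otherwise put $\ell_t=1$. Appendix C.5 shows that $\kappa_t$ is a probability vector.

> **Algorithm 1: order-only sampling from $\nu$**
>
> 1. Draw the schedule. Outside attempts, reveal a uniformly random masked position.
> 2. At the start of an attempt ending at step $t$, define a law $\Pi$ on *requests* as follows.
>    - Choose a uniform ordered $k$-tuple of distinct masked positions.
>    - Guess the first $k-1$ tokens uniformly. This gives a hypothetical history $\tilde H_t$ with last query $\tilde e$.
>    - If $\tilde e$ is gentle, draw $v\sim\kappa_t(\cdot\mid\tilde H_t)$. Otherwise set $v=0$.
> 3. Draw a request from $\Pi$ reweighted by $w=\mathbf 1\{\omega_{\tilde e}=v\}/\mathbb P(\omega_{\tilde e}=v)$. If the normalizer $D=E_\Pi w$ is zero, draw from $\Pi$.
> 4. Reveal the $k$ positions in order, keeping whatever tokens the host samples.

**Computational cost.** An attempt inspects at most $(qn)^k$ queries, and $\alpha_t$ is computed by a forward recursion. For fixed $k$ the controller runs in polynomial time, given access to $K_e$, $p_e$ and $\nu_e$. Some search is necessary: a policy that inspects $M$ queries in total, including those it visits, meets a fault with probability at most $M\delta$.

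## 3 Theory and Implications

Table 1 summarizes the results for uniform data. All proofs are in Appendix C.

**Table 1.** Uniform data in the fault model, with $\delta_a=\exp(-a\log^2n/\log q)$. The strength of a tilt is defined before Corollary 3.5.

| Fault rate | What order can do |
|---|---|
| $\delta_a$, $a>1$ | Every order returns the data law up to $o(1)$. |
| $\delta_a$, $\frac12<a<1$ | Some order reaches total variation $1-o(1)$, but some tilts of strength $O(n^{-1/2})$ are unreachable. |
| $\delta_a$, $0<a<\frac12$ | Each prescribed tilt of strength $O(n^{-1/2})$ is realized. |
| $n^{-C}\le\delta=o(1/n)$ | Each prescribed tilt of strength at most $n^{-\varepsilon}$ is realized. A constant fraction of the tokens can be drawn from faults. |

**The exact rate of exploitation.** For $x\ge0$ define

$$
c_\theta(x)=\frac{\theta^{-x}-1}{\theta^{-1}-1}\quad(0<\theta<1),\qquad c_1(x)=x.
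$$

For an integer $k$, this is $1+\theta^{-1}+\dots+\theta^{-(k-1)}$. Let $N$ be the number of faults met during decoding, and let $N^*=\sup_\pi E_\pi N$.

**Theorem 3.1 (Fault rate).** *Consider the fault model with any reference host $p$, and fix $\theta\in[1/q,1]$.*

*(a) If $\operatorname{conf}(p_e)\le\theta$ for all $e$ and $L:=\log(1/\delta)/\log(17qn)\ge1$, then*
$$\mathbb EN^*\le\frac{n+q}{c_\theta(L)}.$$

*(b) If $\operatorname{conf}(p_e)\ge\theta$ for all $e$, $\delta\to0$, and $\delta n^k\to\infty$ for a fixed integer $k\ge1$, then*
$$\mathbb EN^*\ge(1-o(1))\frac n{c_\theta(k)}.$$

*(c) Suppose that $\operatorname{conf}(p_e)=\theta$ for all $e$, and that $\delta=n^{-k+o(1)}$ with $\delta n^k\to\infty$ for a fixed integer $k\ge2$. Then $N^*/n\to1/c_\theta(k)$ in probability. If moreover every $p_e$ equals one fixed law $p_0$, then for each fixed $\rho:V\to\mathbb R$,*
$$
\sup_\pi E_\pi\Big[\frac1n\sum_i\rho(X_i)\Big]\longrightarrow E_{p_0}\rho+\frac{s\,(\max\rho-E_{p_0}\rho)}{c_\theta(k)}\quad\text{in probability.}
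$$

For fair bits and $\delta=n^{-3}\log n$, a random order almost never meets a fault, while the best order draws one token in seven from a fault.

Every reference host satisfies (a) with $\theta=1$ and (b) with $\theta=1/q$. Hence a constant fraction of the tokens is always exploitable at inverse-polynomial fault rates, and never at superpolynomially small ones.

**The norm that governs order sensitivity.** We now allow errors of arbitrary size and direction. Call a sequence of data laws *$\theta$-regular* if there are constants $\gamma>0$ and $\theta<1$ such that:

1. all conditional probabilities $\mu_e(v)$ lie in $[\gamma,\theta]$;
2. for some fixed set $S$ of positions, with probability $1-o(1)$ over $X_S$, at least $\gamma n$ other positions are conditionally independent given $X_S$ and each has confidence $\theta$.

A stationary Markov chain with a fixed positive transition matrix $\Phi$ is $\theta$-regular, with
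$$\theta=\max_{u,v,u'}\frac{\Phi(u,v)\Phi(v,u')}{\Phi^2(u,u')}.$$
For condition 1, extend the chain to positions $0$ and $n+1$. Each $\mu_e$ is then an average of conditionals given both neighbors. For condition 2, let $S$ be the even positions. By the ergodic theorem, a positive fraction of the odd positions have a maximizing pair of neighbors.

**Theorem 3.2 (Worst-order divergence).** *Let $\mu$ be $\theta$-regular, and put $r=\log n/\log(1/\theta)$. Let the pairs $(K_e,\zeta_e)$ be independent over $e$. Assume that the $\zeta_e\in[0,1]$ all have the law of one variable $\zeta$, which may depend on $n$, and that for a constant $C$,*
$$
C^{-1}\zeta_e\le\mathrm{KL}(K_e\|\mu_e)\le C\zeta_e,\qquad n\,\mathbb E\zeta\to0,\qquad\|\zeta\|_r\ge n^{-C}.
$$
*Then*
$$
\mathbb E\sup_\pi\mathrm{KL}(P^\pi\|\mu)=n^{1+o(1)}\,\|\zeta\|_r .
$$

By (1), an order chosen independently of the host has mean divergence at most $Cn\|\zeta\|_1$. Optimizing the order replaces the first moment by the $r$-th. The exponent $r$ grows with confidence, because predictable tokens make long plans reliable.

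**Corollary 3.3 (Threshold for order invariance).** *Let $\mu$ be $\theta$-regular. In the fault model with $p=\mu$, let*
$$\log(1/\delta)=(a+o(1))\frac{\log^2n}{\log(1/\theta)},\qquad a>0.$$
*Then $\mathbb E\sup_\pi\mathrm{KL}(P^\pi\|\mu)=n^{1-a+o(1)}$. In probability, $\sup_\pi\mathrm{TV}(P^\pi,\mu)$ tends to $0$ if $a>1$ and to $1$ if $a<1$.*

**Realizing a target law.** The next theorem makes no assumption on the dependence between tokens. Reveal $X\sim\nu$ in an independent uniform order, and define

$$
J=E\sum_{t=1}^n\mathrm{KL}(\nu_{e_t}\|p_{e_t})\,\mathbf 1\{e_t\text{ is not gentle}\}.
$$

For $p=\mu$, the sum without the indicator equals $\mathrm{KL}(\nu\|\mu)$. Thus $J$ is the part of that divergence carried by the first $k-1$ steps, the last $m$ steps, and the steps that need a large correction.

**Theorem 3.4 (Order-only realization).** *Consider the fault model with a strictly positive reference host $p$. Let $\nu$ be any full-support law that does not depend on the labels. For $1\le k\le m$ and $k+m\le n$, Algorithm 1 satisfies*
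$$
\mathbb E\,\mathrm{TV}(P^\pi,\nu)\le\sqrt{J/2}+n\delta+\frac n{\sqrt\Gamma},\qquad\Gamma=\frac\delta q\binom mk .
$$

The expectation is outside the distance, so the theorem controls the output of a typical fixed host. The reference host need not consist of the conditionals of any joint law.

For the reward tilt $\nu_\beta(x)\propto\mu(x)\exp(\beta R(x))$, put $h(z)=E_\mu[\exp(\beta R)\mid z]$. The Doob transform multiplies $\mu_{(z,i)}(v)$ by $h(z^{i\to v})/h(z)$. We call
$$\sigma=\max_{z,i,v}\left|\frac{h(z^{i\to v})}{h(z)}-1\right|$$
the *strength* of the tilt. For product data, if changing one token changes $\beta R$ by at most $u$, then $\sigma\le\exp(u)-1$.

**Corollary 3.5 (Reward tilting by order alone).** *Let $p=\mu$ have full support, and let the tilt not depend on the labels.*

*(a) If $n^{-C}\le\delta=o(1/n)$ and $\sigma\le n^{-\varepsilon}$ for constants $C,\varepsilon>0$, then Algorithm 1 with a constant $k$ achieves $\mathbb E\,\mathrm{TV}(P^\pi,\nu_\beta)\to0$.*

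*(b) If $\sigma=O(n^{-1/2})$ and $\log(1/\delta)=(a+o(1))\log^2n/\log q$ with $0<a<1/2$, the same holds with $k=O(\log n)$.*

*(c) The constant $1/2$ is optimal. For $a>1/2$ and uniform $\mu$, there is a tilt of strength $O(n^{-1/2})$ for which $\inf_\pi\mathrm{TV}(P^\pi,\nu_\beta)$ exceeds a positive constant with probability $1-o(1)$.*

**Comparison with the Gibbs rule.** With a uniform base proposal, the exact Gibbs rule of [2] picks $i$ with probability proportional to $\Psi(z,i)$. Here $\Psi(z,i)$ is the host's expectation of $\exp(\beta R)$ after revealing $i$ and continuing in uniform order.

**Proposition 3.6.** *In the fault model with $p=\mu$, $\beta>0$ and $R\in[0,1]$, this rule satisfies $\mathbb E\,\mathrm{TV}(P^{\rm Gibbs},\mu)\le2\exp(\beta)\,n^2\delta$.*

For example, take fair bits, $\delta=n^{-3}$ and $\beta=1$. Let $R$ be $(\sum_ix_i-n/2)/\sqrt n$ clipped to $[0,1]$. Then $\nu_\beta$ stays a constant distance from $\mu$. The Gibbs rule converges to $\mu$, while Algorithm 1 converges to $\nu_\beta$ on the same host.

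## 4 Conclusion, Limitations and Future Work

Order invariance of an exact denoiser is fragile. Random faults at an inverse-polynomial rate give order linear steering power and let it realize prescribed weak tilts. On regular sources, invariance returns only at a quasi-polynomially small rate set by the model's confidence. Average training loss therefore does not certify robustness to order optimization, even when the errors have no structure.

Independence across queries is an idealization. Trained networks have correlated errors, and we make no empirical claim about them. The vocabulary is fixed, and the constant $\eta$ deteriorates quickly with $q$. Finding a fault takes on the order of $1/\delta$ inspections. Theorem 3.4 gives no guarantee when $J$ is large, as happens when a few tokens decide the reward.

For $\delta=n^{-L}$ with non-integer $L>1$, Theorem 3.1 determines the rate only within a factor $1+1/\theta$. The exact rate at those exponents, and the thresholds for correlated errors, remain open.

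## Appendix A: Proof Roadmap

| Result | Route | Location |
|---|---|---|
| Upper bounds for all orders | A potential on decision trees, and a count of trees | C.1 |
| Matching policy | Follow likely tokens toward a selected fault | C.2 |
| Theorems 3.1 and 3.2, Corollary 3.3 | Combine the two bounds | C.3, C.4 |
| Theorem 3.4 | Exact filtering, planted labels, and a second moment | C.5 |
| Corollary 3.5, Proposition 3.6 | Parameter choices and couplings | C.6 |

## Appendix B: Extended Related Work

**Order and model error.** Wen et al. [8, Section 5.2] show that small average error under random masks does not ensure accuracy on the contexts visited by a given adaptive rule. There the errors are chosen for the rule. Here they are random and the rule adapts to them, which also makes a nontrivial upper bound possible. Kim [10] characterizes order consistency by vanishing local curl. The bounds in [11] accumulate the effects of pairwise swaps, and those in [4] use the mutual information between order and output. dgMARK [3] exploits order sensitivity empirically, using candidate tokens and one-step lookahead. We know of no earlier matching bounds for the optimal order under random errors, or realization of a tilt under such errors.

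**Optimization against noise.** Heavy-tailed reward errors are known to be exploitable [12]. Percolation decision processes [13] optimize independent random payoffs under deterministic transitions. In our setting the transitions are random, and their randomness sets the threshold. Tampering attacks [14] bias a function by controlling a random fraction of its inputs. Algorithm 1 has to create such opportunities, and it uses them to match an entire law.

**Techniques.** The tree count follows the approach used for greedy lattice animals [15]. The function $c_\theta$ is a waiting time for a run of successes, familiar from gambling arguments [16]. Comparison with a planted model is standard for random constraint problems [17]. The second moment over two paths comes from oriented percolation and directed polymers [18, 19].

## Appendix C: Proofs

### C.1 An upper bound for every order

Fix $\theta\in[1/q,1]$. Write $c=c_\theta$, $f=c/\theta$ and $B=17qn$. The function $c$ is increasing and satisfies

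$$
c(x+y)=c(x)+\theta^{-x}c(y),\qquad c(1+x)=1+f(x). \tag{4}
$$

In particular, $c$ is superadditive.

A *partial decision tree* is either empty or a rooted tree of queries whose root has level $0$. For each $v\in V$, a node $(z,i)$ has at most one child of the form $(z^{i\to v},j)$, and it has no other children.

The nodes of such a tree are distinct queries. Indeed, two nodes on the same level differ at the position queried by their last common ancestor.

Given weights $\lambda_e\ge0$, let
$$G=\max_{\mathcal T}\sum_{e\in\mathcal T}(\lambda_e-1)\ge0,$$
where $\mathcal T$ ranges over partial decision trees.

**Lemma C.1 (Potential bound).** *Suppose that $\operatorname{conf}(K_e)\le\theta$ whenever $\lambda_e<1$. Then every policy satisfies*
$$E_\pi\sum_{t=1}^nc(\lambda_{e_t})\le n+f(G).$$

*Proof.* It suffices to treat a deterministic policy, which is a full decision tree. Let $g(e)$ be the largest value of $\sum(\lambda-1)$ over its subtrees rooted at $e$, allowing the empty subtree. Let $S_e$ be the sum of $g$ over the children of $e$. Then
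$$g(e)=(\lambda_e-1+S_e)_+,\qquad g(e_1)\le G.$$
Set $g(e_{n+1})=0$.

Each child is reached with probability at most $\operatorname{conf}(K_e)$. Superadditivity gives
$$
E[f(g(e_{t+1}))\mid e_t=e]\le\frac{\operatorname{conf}(K_e)}\theta\,c(S_e)\le\theta^{-\lambda_e}c(S_e).
$$
For $\lambda_e<1$, the second inequality uses the hypothesis. For $\lambda_e\ge1$, it uses $1/\theta\le\theta^{-\lambda_e}$.

By (4),
$$
c(\lambda_e)+E[f(g(e_{t+1}))\mid e_t=e]\le c(\lambda_e+S_e)\le c(1+g(e))=1+f(g(e)).
$$
Take expectations and sum over $t$. ∎

**Lemma C.2 (Counting trees).** *If the $\lambda_e$ are independent and $\mathbb EB^{\lambda_e}\le3$, then $\mathbb Ef(G)\le q$.*

*Proof.* The number of $q$-ary tree shapes with $t$ nodes is $\binom{qt}t/((q-1)t+1)\le(2.72q)^t$. A shape and one position per node determine a partial decision tree. Since its nodes are distinct queries,
$$
\mathbb EB^G\le\sum_{\mathcal T}\prod_{e\in\mathcal T}\mathbb EB^{\lambda_e-1}\le\sum_{t\ge0}\left(\frac{3\cdot2.72\,qn}{17qn}\right)^t\le2.
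$$
Because $1/\theta\le q<B$, the quantity $c(G)$ is an increasing concave function of $B^G$. Jensen's inequality gives $\mathbb Ec(G)\le c(\log_B2)\le1$. Hence $\mathbb Ef(G)\le1/\theta\le q$. ∎

### C.2 A matching policy

In the next lemma, probabilities and expectations cover both the host and the decoding.

**Lemma C.3 (Reaching marked queries).** *Let each query carry a kernel $K_e$ and possibly a mark, independently over queries. Let $\theta'\in(0,1]$ and $\delta'>0$, which may depend on $n$. Assume that, uniformly in $e$,*
$$\Pr(\operatorname{conf}(K_e)<\theta')=o(1),\qquad\Pr(e\text{ is marked})\ge\delta'.$$
*Fix $\varepsilon\in(0,1)$ and put $T=\lfloor(1-\varepsilon)n\rfloor$. Let $1\le k=O(\log n)$ satisfy $\Lambda:=\delta'(\varepsilon n/2)^k/k!\to\infty$. Then there is a deterministic policy whose number $N'$ of marked queries satisfies:*

*(i) $EN'\ge(1-o(1))\,T/c_{\theta'}(k)-1$.*

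*(ii) If $\Lambda\ge n$, then $EN'\ge(1-o(1))U$, where $U=\lfloor T/k\rfloor(\theta')^{k-1}$. If also $U\to\infty$, then $N'\ge U/2$ with probability $1-o(1)$.*

*Proof.* Call $e$ *usable* if $\operatorname{conf}(K_e)\ge\theta'$. A *chain* from $z$ is a sequence of $k$ queries that starts at $z$. Its first $k-1$ queries must be usable, and each leads to the next by writing its most likely token. Ties are broken by a fixed rule.

The policy proceeds in rounds while the level is below $T$. In each round it selects a chain from the current state whose last query is marked. It follows the chain until the chain is completed or a token differs from the plan. If there is no such chain, the round consists of one arbitrary reveal. After the last round, the order is arbitrary.

*Step 1: chains exist.* Let $\varepsilon_0=o(1)$ bound the probability that a query is unusable. The probability that some state has more than $\varepsilon n/4$ unusable queries is at most
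$$(q+1)^n2^n\varepsilon_0^{\varepsilon n/4}=o(1).$$
Outside this event, and for large $n$, every state of level below $T$ starts at least $(\varepsilon n/2)^k$ chains. A chain is determined by its ordered positions, and its last query determines their set. So the chains have at least $(\varepsilon n/2)^k/k!$ distinct last queries.

Fix $t<T$. Consider the event that a round starts at level $t$, together with the current state and its chains. These are determined by the sampling randomness and by the host at levels at most $t+k-2$. The marks at level $t+k-1$ are independent of them.

Hence the probability that a round starts at level $t$, has that many last queries, and finds none marked is at most $\exp(-\Lambda)$. A round without a chain therefore starts at level $t$ with probability $o(1)$, uniformly in $t$. If $\Lambda\ge n$, a union bound shows that all rounds find chains with probability $1-o(1)$.

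*Step 2: proof of (ii).* There are at least $\lfloor T/k\rfloor$ rounds. Given the host and the past, a round that finds a chain completes it with probability at least $(\theta')^{k-1}$. This proves the bound on $EN'$.

Now count rounds without a chain as successes too. The number of successes then stochastically dominates a binomial variable of mean $U$. Chebyshev's inequality proves the second claim.

*Step 3: proof of (i).* Use $c$ and $f$ with parameter $\theta'$. Let $j_t$ be the number of matched tokens in the current round after $t$ steps, with $j_t=0$ between rounds. Define
$$
\Delta_t=c(k)\,\mathbf 1\{\text{step }t+1\text{ completes a chain}\}+f(j_{t+1})-f(j_t).
$$

Suppose that step $t+1$ follows a chain. If $j_t<k-1$, the conditional mean of $\Delta_t$ is at least $\theta'f(j_t+1)-f(j_t)=1$. If $j_t=k-1$, then $\Delta_t=c(k)-f(k-1)=1$. If the step follows no chain, then $\Delta_t=0$.

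By Step 1, $E\Delta_t\ge1-o(1)$ uniformly in $t<T$. Sum over $t$ and use $f(j_T)\le c(k)$. ∎

### C.3 Proof of Theorem 3.1

For (a), take $\lambda_e=L\,\mathbf 1\{\omega_e\ne0\}$. Since $B^L=1/\delta$, we have $\mathbb EB^{\lambda_e}\le2$. Since $L\ge1$, a query with $\lambda_e<1$ is not a fault. Lemmas C.1 and C.2 give

$$
N^*\le\frac{n+f(G)}{c(L)},\qquad\mathbb Ef(G)\le q. \tag{5}
$$

For (b), fix a token $v^*$ and mark the faults with label $v^*$. Apply Lemma C.3(i) with $\theta'=\theta$ and $\delta'=\delta/q$. Letting $\varepsilon\to0$ sufficiently slowly gives a policy with

$$
\mathbb EE_\pi N'\ge(1-o(1))\,n/c(k). \tag{6}
$$

For (c), we have $L\to k$. By (5), $N^*/n$ is bounded above by variables that converge to $1/c(k)$ in $L^1$. By (6), the mean of the gap tends to zero. Thus $N^*/n\to1/c(k)$ in $L^1$.

For the reward statement, put $\bar\rho=E_{p_0}\rho$. By (2),
$$
E_\pi\sum_i\rho(X_i)-n\bar\rho=s\,E_\pi\sum_{t:\ \omega_{e_t}\ne0}\big(\rho(\omega_{e_t})-\bar\rho\big)\le s(\max\rho-\bar\rho)N^*.
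$$
Choose $v^*$ to maximize $\rho$. By (5) and (6), the policy above meets only $o(n)$ faults with other labels in expectation. It therefore attains this upper bound up to a gap of mean $o(n)$. ∎

### C.4 Proofs of Theorem 3.2 and Corollary 3.3

Put $\varepsilon_n=(n\mathbb E\zeta)^{1/4}\to0$ and $F=\|\zeta\|_r$. By Pinsker's and Markov's inequalities,

$$
\mathbb P\big(\mathrm{TV}(K_e,\mu_e)>\varepsilon_n\big)\le\frac{C\,\mathbb E\zeta}{2\varepsilon_n^2}=o(1/n). \tag{7}
$$

**Step 1: upper bound.** Let $\theta'=\theta+\varepsilon_n$, which is below $1$ for large $n$. Put $r'=\log B/\log(1/\theta')$ and $F'=\|\zeta\|_{r'}$. Then $r\le r'=(1+o(1))r$. Since $\zeta\le1$ and $F\ge n^{-C}$,
$$F'\le F^{r/r'}=n^{o(1)}F.$$

Define
$$
\lambda_e=\max\left\{\mathbf 1\{\operatorname{conf}(K_e)>\theta'\},\ \frac{\log(\zeta_e/F')}{\log(1/\theta')}\right\}.
$$
Then
$$B^{\lambda_e}\le1+B\,\mathbf 1\{\operatorname{conf}(K_e)>\theta'\}+(\zeta_e/F')^{r'},$$
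which has mean at most $3$ for large $n$, by (7). Also,
$$\zeta_e\le F'(\theta')^{-\lambda_e}=F'\big[1+(1/\theta'-1)\,c_{\theta'}(\lambda_e)\big].$$
Lemmas C.1 and C.2, together with (1), now give
$$
\mathbb E\sup_\pi\mathrm{KL}(P^\pi\|\mu)\le CF'(n+q)/\theta'\le n^{1+o(1)}F.
$$

**Step 2: choosing an error size.** Let $F_*=\sup_{u>0}u\,\mathbb P(\zeta\ge u)^{1/r}$. Integrating the tail gives
$$
F^r=\int_0^1ru^{r-1}\mathbb P(\zeta\ge u)\,du\le(F/2)^r+rF_*^r\log(2/F).
$$
Here $r\log(2/F)=O(\log^2n)$ and $r=\Theta(\log n)$, so $F_*\ge(1-o(1))F$.

Choose $u\in(0,1]$ such that $\delta'=\mathbb P(\zeta\ge u)$ satisfies $u(\delta')^{1/r}\ge F/2$. Put $L'=\log(1/\delta')/\log n$. Then $\theta^{L'}=(\delta')^{1/r}\ge n^{-C}/2$, and hence $L'=O(\log n)$.

**Step 3: lower bound.** First reveal $S$ in a fixed order. Averaged over the host, the law of these tokens has divergence at most $Cn\mathbb E\zeta=o(1)$ from their law under $\mu$. So with probability $1-o(1)$ there are $\lfloor\gamma n\rfloor$ conditionally independent positions of confidence $\theta$.

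The queries for revealing these positions have level at least $|S|$, so their kernels are independent of the past. Mark those with $\zeta_e\ge u$. By (7), Lemma C.3 applies to these positions with
$$\theta'=\theta-\varepsilon_n,\qquad\varepsilon=\tfrac12,\qquad k=\lceil L'+\sqrt{\log n}\,\rceil.$$
Indeed, $\log\Lambda\ge\log^{3/2}n-O(\log n\log\log n)$, so $\Lambda\ge n$ for large $n$. Reveal all other positions last.

Lemma C.3(ii) gives $n^{1-o(1)}\theta^{L'}$ marked queries in expectation. Each contributes at least $u/C$ to (1), and the policy is deterministic. Its mean divergence is therefore at least $n^{1-o(1)}u\theta^{L'}\ge n^{1-o(1)}F$. This proves Theorem 3.2. ∎

**Proof of Corollary 3.3.** At a fault,
$$2s^2(1-\theta)^2\le\mathrm{KL}(K_e\|\mu_e)\le\log(1/\gamma).$$
Apply Theorem 3.2 with $\zeta_e=\mathbf 1\{\omega_e\ne0\}$, for which $\|\zeta\|_r=n^{-a+o(1)}$. This gives the divergence formula. Pinsker's inequality settles the case $a>1$.

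Let $a<1$ and $j=\lceil\log n\rceil$. Use the deterministic policy of Step 3. By Lemma C.3(ii), its probability of meeting at least $j$ faults tends to $1$, in probability over the host.

Fix the host. The output determines the path, so the following is a function of the output:
$$
Y=\sum\big(\mathbf 1\{y_t=\omega_{e_t}\}-\mu_{e_t}(\omega_{e_t})\big).
$$
The sum runs over the first $j$ faults met, or over all of them if there are fewer.

Under $\mu$, $Y$ is a martingale sum with variance at most $j$. Under $P^\pi$, each term has conditional mean at least $s(1-\theta)$, and the centered sum has variance at most $j$. So the event $\{Y\ge s(1-\theta)j/2\}$ has probability $O(1/j)$ under $\mu$. Under $P^\pi$ its probability is at least $P^\pi(N\ge j)-O(1/j)$. ∎

### C.5 Proof of Theorem 3.4

We may assume $n\delta<1$ and $\Gamma>n^2$, since otherwise the bound is trivial. As $n\ge2$, every label then has probability at least $\delta/q$, and $\Gamma\ge2n$.

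**Step 1: the correction is well defined.** We show by induction that $\alpha_t\ge1/(8k)$ for $k\le t\le n-m$ and every history. At a gentle query, this bound and (3) give $|\kappa_t(v)-p_{e_t}(v)|\le p_{e_t}(v)$. Hence $\kappa_t$ is a probability vector and $0<\ell_t\le2$.

Assume $0<\ell_u\le2$ for $u<t$. Let $\mathcal E$ be the event that $A_u=0$ for all $t-k<u<t$. Then $\alpha_t$ is $1/(4k)$ times the reweighted probability of $\mathcal E$.

Fix $u\in(t-k,t)$. Changing $A_u$ from $1$ to $0$ maps the possible strings $(A_1,\dots,A_{t-1})$ with $A_u=1$ injectively into $\mathcal E$. The ratio of the old weight to the new weight is
$$
\frac{\ell_u/(4k)}{(1-1/(4k))^{t-u}}\le\frac2{3k}.
$$
Summing over $u$ shows that $\mathcal E^c$ has at most $2/3$ of the weight of $\mathcal E$. Thus $\alpha_t\ge\frac35\cdot\frac1{4k}\ge\frac1{8k}$.

**Step 2: an ideal process samples $\nu$ exactly.** A *transcript* $\tau$ records the schedule, positions, requests and tokens. Define a law $Q$ on transcripts that does not involve $\omega$. Run Algorithm 1 with each request drawn from $\Pi$ without reweighting, and draw $y_t$ as follows:

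- from $\nu_{e_t}$, if $e_t$ is not gentle;
- from $(1-s)p_{e_t}+s\mathbf 1_v$, if $e_t$ is gentle and was requested with label $v$;
- from $p_{e_t}$, in all other cases.

Under $Q$, the order is uniform and independent of the schedule. Condition on both and on the tokens before step $t$, but not on guesses or requested labels.

If $A_t=1$, the guess and label of the current attempt have not yet affected any token. The guess is therefore correct with probability $q^{1-k}$, and in that case $v\sim\kappa_t(\cdot\mid H_t)$. So at a gentle query, $y_t$ has conditional law
$$p_{e_t}+A_t\,b\,(\kappa_t-p_{e_t}).$$

By Bayes' rule, $Q(A_t=1\mid H_t)=\alpha_t$. Averaging over $A_t$ and using (3), the law of $y_t$ given $H_t$ is $\nu_{e_t}$. This also holds at queries that are not gentle. These kernels do not depend on later positions, so each position is uniform given the earlier positions and tokens.

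Hence an order and an output $x$ have joint probability $\nu(x)/n!$. That is,

$$
\text{under }Q,\quad X\sim\nu\ \text{ and the order is uniform and independent of }X. \tag{8}
$$

Define $Q'$ by the same rules, including the same functions $\kappa_t$, but draw from $p_{e_t}$ at queries that are not gentle. The chain rule and (8) give $\mathrm{KL}(Q\|Q')=J$. Thus $\mathrm{TV}(Q,Q')\le\sqrt{J/2}$.

**Step 3: comparison with the real process.** Let $W(\omega,\tau)$ be the product of the weights $w$ over the requests in $\tau$. Requests lie on distinct levels, so $\mathbb EW(\omega,\tau)=1$ for every $\tau$. Define joint laws
$$
\widehat Q(\omega,\tau)=\mathbb P(\omega)Q(\tau)W(\omega,\tau),\qquad\widehat Q'(\omega,\tau)=\mathbb P(\omega)Q'(\tau)W(\omega,\tau).
$$
These laws first draw a transcript and then condition the host to carry the requested labels. In particular,

$$
\mathrm{TV}(\widehat Q,\widehat Q')=\mathrm{TV}(Q,Q')\le\sqrt{J/2}. \tag{9}
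$$

Let $\widehat P$ be the joint law of the labels and the transcript of Algorithm 1. Let $\mathcal C$ be the event that every visited query that was not requested has label $0$. Given $\tau$, such labels keep their original law under $\widehat Q'$. So $\widehat Q'(\mathcal C^c)\le n\delta$.

On $\mathcal C$ and the support of $\widehat Q'$, the real token kernels equal those of $Q'$. The two laws then differ only through the normalizers:
$$\widehat P/\widehat Q'=\prod_{\text{attempts}}D^{-1}.$$
For nonnegative $x_j$ we have $(1-\prod x_j)_+\le\sum(1-x_j)_+$. Therefore
$$
\mathrm{TV}(\widehat P,\widehat Q')\le n\delta+E_{\widehat Q'}\sum_{\text{attempts}}(1-1/D)_+.
$$

Fix the schedule and the transcript before an attempt ending at step $t$. Its normalizer $D$ depends on the labels only through level $t-1$, and this attempt makes the only request on that level. Averaging over the request shows that the labels on that level have density $D$ with respect to $\mathbb P$. The attempt's term thus has mean
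$$\mathbb E[D(1-1/D)_+]=\mathbb E(D-1)_+.$$

Under $\Pi$, the requested query is uniform on a set of size $M\ge\binom mk$. We can write
$$
D=\frac1M\sum_e\sum_{v\in V\cup\{0\}}\Pi(v\mid\tilde e=e)\,\frac{\mathbf 1\{\omega_e=v\}}{\mathbb P(\omega_e=v)}.
$$
The $M$ inner sums are independent, have mean $1$, and lie in $[0,q/\delta]$. So $\operatorname{Var}D\le1/\Gamma$ and $\mathbb E(D-1)_+\le1/(2\sqrt\Gamma)$. We obtain

$$
\mathrm{TV}(\widehat P,\widehat Q')\le n\delta+\frac n{2\sqrt\Gamma}. \tag{10}
$$

**Step 4: the output is almost independent of the host.** By (8), the density of $(\omega,X)$ under $\widehat Q$ with respect to $\mathbb P\otimes\nu$ is
$$Z(\omega,x)=E_Q[W(\omega,\tau)\mid X=x].$$
It satisfies $\mathbb EZ(\omega,x)=1$.

Fix $x$, and draw $\tau,\tau'$ independently from $Q(\cdot\mid X=x)$. The expectation $\mathbb E[W(\omega,\tau)W(\omega,\tau')]$ factors over levels. A level contributes $1$ unless both transcripts request the same query there. In that case it contributes at most $q/\delta$.

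Let $t_1<\dots<t_j$ be the steps with a shared request, and put $t_0=0$. Then $t_l-t_{l-1}\ge k$ and $t_j\le n-m$. Moreover, for each $l$, the two orders have the same set of first $t_l$ positions.

By (8), the two orders are independent and uniform. For fixed times satisfying these constraints, the sets agree with probability
$$
\prod_{l=1}^j\binom{n-t_{l-1}}{t_l-t_{l-1}}^{-1}\le\binom{m+k}k^{-j}\le\binom mk^{-j}.
$$
There are at most $n^j$ choices of times. Therefore
$$
\mathbb EZ(\omega,x)^2\le\sum_{j\ge0}(n/\Gamma)^j\le1+\frac{2n}\Gamma.
$$

By Cauchy–Schwarz, the law of $(\omega,X)$ under $\widehat Q$ is within $\frac12\sqrt{2n/\Gamma}\le n/(2\sqrt\Gamma)$ of $\mathbb P\otimes\nu$ in total variation.

Under $\widehat P$, the distance of the law of $(\omega,X)$ from $\mathbb P\otimes\nu$ equals $\mathbb E\,\mathrm{TV}(P^\pi,\nu)$. Adding (9), (10) and the last bound proves the theorem. ∎

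### C.6 Proofs of Corollary 3.5 and Proposition 3.6

**Proof of Corollary 3.5.** Suppose $\sigma\le\eta$. Then only the first $k-1$ and the last $m$ steps fail to be gentle. Since KL divergence is at most $\chi^2$ divergence, $J\le(k+m)\sigma^2$.

For (a), we may assume $\varepsilon<1$. Take $m=\lceil n^\varepsilon\rceil$ and a constant integer $k>(C+2)/\varepsilon$. Then $\eta$ is constant, $J\to0$ and $\Gamma/n^2\to\infty$. Apply Theorem 3.4.

For (b), choose $a<a'<1/2$. Take $m=\lceil n/\log n\rceil$ and $k=\lceil a'\log_qn\rceil$. Then $\eta=n^{-a'-o(1)}\ge\sigma$ for large $n$, and $J=O(1/\log n)$. From $\binom mk\ge(m/k)^k$ we get
$$\log\Gamma\ge(a'-a-o(1))\frac{\log^2n}{\log q}.$$
Theorem 3.4 applies again.

For (c), let $T(x)$ count the occurrences of one fixed token, and take $\beta R=T/\sqrt n$. This tilt has strength $O(n^{-1/2})$. Theorem 3.1(a) with $\theta=1/q$ gives $\mathbb EN^*\le n^{1-a+o(1)}$. So $N^*\le\sqrt n/\log n$ with probability $1-o(1)$.

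Couple any policy with a uniform string $X'$ as follows. At position $i$, write $X'_i$, except that at a fault its label is written with probability $s$. This reproduces the host, and $|T(X)-T(X')|\le N$.

By Markov's inequality and the central limit theorem, $P^\pi(T>n/q)\to1/2$ uniformly in $\pi$ on the event above. Under $\nu_\beta$ the tokens are independent, and the mean of $T$ is $n/q+\Theta(\sqrt n)$. Hence $\nu_\beta(T>n/q)$ converges to a constant larger than $1/2$. ∎

**Proof of Proposition 3.6.** Let $\varphi(e)$ be the probability of meeting a fault when we start with query $e$ and continue in uniform order. Coupling with the exact host gives
$$|\Psi(z,i)-h(z)|\le\exp(\beta)\,\varphi(z,i).$$
Since $\Psi\ge1$, the Gibbs choice at $z$ differs from the uniform choice in total variation by at most $\exp(\beta)$ times the average of $\varphi(z,i)$ over $i$.

Let $\varphi_0$ be the probability that a full uniform-order run meets a fault. Along that run, $E\varphi(e_t)\le\varphi_0$ for each $t$. Coupling the two policies step by step gives
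$$\mathrm{TV}(P^{\rm Gibbs},P^{\rm unif})\le\exp(\beta)\,n\varphi_0.$$
Finally, $\mathrm{TV}(P^{\rm unif},\mu)\le\varphi_0$ and $\mathbb E\varphi_0\le n\delta$. ∎
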